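# On the Best Achievable Accuracy of Inexact Running Fixed-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the fixed points of time-varying non-expansive maps can be tracked with one inexact evaluation per step. The maps act on a Euclidean ball of radius $M$ in $\mathbb R^m$, $m\ge2$. Some sequence of their fixed points moves by at most $\sigma\in(0,M]$ per step, each evaluation has error at most $e\le M$, and these bounds are known. The running Krasnosel'skiĭ-Mann method guarantees a root-mean-square residual of order $\sqrt{M(\sigma+e)}$. We show that the smallest residual that a deterministic algorithm can guarantee at all but an asymptotic fraction $\delta<1/2$ of the steps is
$$e+\min\{\sqrt m\,\sigma,\sqrt{M\sigma}\}+\sqrt{Me}\,(\sigma/M)^{\frac1{2m-2}},$$
up to an absolute constant times $\delta^{-1}(1+\log(M/\sigma))^{1/(2m-2)}$. The last term is an interaction between errors and drift: for fixed $m$ and $\sigma=e\to0$, the optimal exponent is $m/(2m-2)$. For exact maps, a second algorithm needs no knowledge of the drift, and keeps the sum of the residuals within $O(\sqrt{m\log m})$ times the initial distance plus the path length of the fixed points. The algorithms are not claimed to be computationally efficient.

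## I. Introduction and Problem Formulation

Many methods for convex optimization are fixed-point iterations for a map $\mathsf T:\mathcal D\to\mathcal D$ that is non-expansive, i.e., $\|\mathsf T(x)-\mathsf T(x')\|\le\|x-x'\|$. The Krasnosel'skiĭ-Mann (KM) method finds a fixed point by repeatedly averaging $x$ with $\mathsf T(x)$ [2]. In time-varying and feedback-based optimization, the map changes while the algorithm runs and is known only through measurements [1], [3]. The *inexact running* KM method performs the update
$$x_{t+1}=(1-\alpha)x_t+\alpha\hat{\mathsf T}_t(x_t),\tag{1}$$
where $\hat{\mathsf T}_t$ approximates the current map $\mathsf T_t$. Its accuracy is measured by the residual
$$r_t:=\|x_t-\mathsf T_t(x_t)\|.$$

Suppose that $\mathcal D$ lies in a ball of radius $M$, that the errors are at most $e$, and that some sequence of fixed points moves by at most $\sigma$ per step. Dall'Anese, Simonetto and Bernstein [1, Th. 1] proved that the long-run average of $\alpha(1-\alpha)r_t^2$ is at most $\alpha e(4M+\alpha e)+\sigma(4M+\sigma)$. For $\alpha=1/2$ and $\sigma,e\le M$, this gives
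$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tr_t^2\le20M(\sigma+e).\tag{2}$$
Most residuals are therefore $O(\sqrt{M(\sigma+e)})$. For contractions, by contrast, the tracking error is linear in $\sigma+e$ [1, Th. 2], [4]. This leaves open whether the square root is a property of (1) or the unavoidable price of losing contractivity.

To state the question precisely, call a *running algorithm* any deterministic rule that chooses $x_t\in\mathcal D$ from the past observations, and then observes only $y_t:=\hat{\mathsf T}_t(x_t)$. Take $\mathcal D$ to be the Euclidean ball of radius $M$ in $\mathbb R^m$, $m\geq2$, and fix $\delta\in(0,1/2)$. Let $r^\star_\delta$ be the infimum of the levels $r$ for which some running algorithm, knowing $M$, $\sigma$ and $e$, guarantees
$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:\ r_t>r\}\le\delta$$
under the above assumptions. Remark 1 explains why exceptional steps must be allowed.

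This paper shows that $r^\star_\delta$ is governed by
$$R:=e+\min\{\sqrt m\,\sigma,\sqrt{M\sigma}\}+\sqrt{Me}\,\Big(\frac\sigma M\Big)^{\frac1{2m-2}}.\tag{3}$$
For fixed $\delta$, $0<\sigma\le M$ and $0\le e\le M$, the upper and lower bounds differ by a constant times $\Lambda^{1/(2m-2)}$, where
$$\Lambda:=1+\log(M/\sigma).$$
The main contribution is the third term of (3). In fixed dimension, drift alone or errors alone cost only a linear term. Together they cost polynomially more once $m\ge3$. Errors can hide the fixed point in an $(m-1)$-dimensional disc, and drift lets it return to places that were already searched.

Earlier lower bounds for tracking concern strongly convex costs [5], the distance to solutions of variational inequalities [6], and dynamic regret [7]. The inexact iterations of [8], [9] approximate one fixed map. For a target that does not move, horizon-free guarantees for cutting-plane and related problems were developed in [10], [11], and the optimal order $\sqrt m$ was reached in [12], [13]. For exact maps, algorithms for convex body chasing [14]–[16] can be applied to the half-spaces revealed by the evaluations. This bounds the sum of the residuals by $O(m)$ times the path length. The ratio $m$ is optimal for chasing [18], but Theorem 3 shows that residuals admit $O(\sqrt{m\log m})$.

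Several ideas in the proofs come from elsewhere. The local search applies the smoothed-volume method of [10], [11] to the Wills functional [19]. Lemma 2 is a discrete version of the fact that a cone condition confines a set to Lipschitz graphs [21, Ch. 15]. Lemma 4 follows the isoperimetric approach to evasion problems [20], and Theorem 2(ii) repeats the coordinate construction of [14] cyclically. Theorem 3 uses the potential of [15] and the concentration idea of [17], combined here with Helly's theorem.

## II. Inexact Running Algorithm

Throughout, $m\ge2$, the norm is Euclidean, and $B(p,a)$ is a closed ball. A set is *$h$-separated* if its points are at mutual distances greater than $h$.

**Assumption 1 (Maps).** The set $\mathcal D\subseteq B(0,M)$ is nonempty, closed and convex, and each $\mathsf T_t:\mathcal D\to\mathcal D$ is non-expansive.

**Assumption 2 (Errors).** The maps $\hat{\mathsf T}_t:\mathcal D\to\mathcal D$ satisfy $\|\hat{\mathsf T}_t(x)-\mathsf T_t(x)\|\le e$ for all $x\in\mathcal D$, where $0\le e\le M$.

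**Assumption 3 (Drift).** There are fixed points $x_t^\star$ of $\mathsf T_t$ with $\|x_{t+1}^\star-x_t^\star\|\le\sigma$, where $0<\sigma\le M$.

As in [1], nothing else links consecutive maps.

### A. Information carried by one evaluation

The algorithm *proposes* $q\in\mathbb R^m$ by playing $x_t=\mathrm{proj}_{\mathcal D}(q)$. Projections are non-expansive, so $d:=\|y_t-q\|\ge\|y_t-x_t\|$, and every fixed point $z$ of $\mathsf T_t$ satisfies $\|y_t-z\|\le\|q-z\|+e$. If $d>0$, set $v_t:=(y_t-q)/d$. Squaring the last inequality gives
$$\langle v_t,z-q\rangle\ge\frac{d^2-e^2-2e\|z-q\|}{2d}.\tag{4}$$

With $C_0:=10^{13}$ (constants are not optimized), define a resolution and a threshold by
$$\rho:=M\min\Big\{1,\ C_0\Big(\frac{\Lambda\sigma}{\delta M}\Big)^{\frac1{m-1}}\Big\},\qquad\lambda:=100e+\frac{200\sqrt m\,\sigma}\delta+40\sqrt{e\rho}.\tag{5}$$
Set $s:=\lambda/20$ and $\eta:=e/\lambda$. Then
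$$\sigma\le\rho\le M,\qquad\eta\le\tfrac1{100},\qquad240\eta\rho\le3s,\qquad5\sqrt m\,\sigma/s\le\delta/2.\tag{6}$$

Step $t$ is *active* if $\|y_t-x_t\|>\lambda$. At an inactive step, $r_t\le\lambda+e$. At an active step, (4) gives
$$\langle v_t,x_t^\star-q\rangle\ge8s-\eta\|x_t^\star-q\|.\tag{7}$$
Near $q$, this is a half-space cut with a margin. Far from $q$, it only excludes a cone. The next two procedures use these facts in turn.

### B. Local search

For a nonempty compact convex set $\mathcal K$, define
$$V(\mathcal K):=\int_{\mathbb R^m}\exp\Big(-\frac{\mathrm{dist}(w,\mathcal K)^2}{2s^2}\Big)dw,$$
and let $c(\mathcal K)$ be the centroid of the integrand. The procedure $\mathrm{Search}(p,a)$ starts from $\mathcal K=B(p,a)$ and does the following at each step:

1. Propose $q=c(\mathcal K)$.
2. If the step is active, replace $\mathcal K$ with $\{z\in\mathcal K:\langle v_t,z-q\rangle\ge5s\}$. *Stop* if this set is empty.
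3. Replace $\mathcal K$ with $(\mathcal K+B(0,\sigma))\cap B(p,a)$.

### C. Sweeping algorithm

If $\rho=M$, the algorithm is simply $\mathrm{Search}(0,M)$.

Otherwise, fix a maximal $\frac12$-separated set $\mathcal N$ of unit vectors. For each $u\in\mathcal N$, keep an interval $I_u$, initially $[-M,M]$, that encloses $\langle u,x_t^\star\rangle$. The algorithm works in *epochs*. At the start of an epoch, let
$$Q:=\{z:\langle u,z\rangle\in I_u\ \text{ for all }u\in\mathcal N\},$$
and choose $u\in\mathcal N$ whose interval $I_u=[\beta,\beta+\ell]$ is longest.

If $\ell<100\rho$, run $\mathrm{Search}(p,120\rho)$ from any $p\in Q$. If $\ell\ge100\rho$, form the two end layers
$$W:=\{z\in Q:\langle u,z\rangle\le\beta+\rho\},\qquad W':=\{z\in Q:\langle u,z\rangle\ge\beta+\ell-\rho\},$$
and try to rule out one of them in two stages.

**S1 (Probing).** Let $J$ be the largest integer with $2^J\rho\le\ell/100$. For each level $h=2^J\rho,\dots,2\rho,\rho$, choose a maximal $h$-separated subset $P_h$ of the current $W$. For each $p\in P_h$, propose $q=p+8hu$ until a step $t$ is active, and set
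$$E:=\{z:\langle v_t,z-q\rangle\ge-\eta\|z-q\|-2\rho\}.\tag{8}$$
Replace $W$ with $W\cap E$. If $W'\cap E=\emptyset$, shorten $I_u$ by $\rho$ at its right end and finish the epoch.

**S2 (Clearing).** Choose a maximal $\rho$-separated subset $P$ of the remaining $W$. Run $\mathrm{Search}(p,2\rho)$ for each $p\in P$ in turn. If all these searches stop, shorten $I_u$ by $\rho$ at its left end and finish the epoch.

An epoch that has not finished after $\lfloor\rho/\sigma\rfloor+1$ steps is abandoned. After an epoch of $k$ steps, every interval is extended by $k\sigma$ at both ends and intersected with $[-M,M]$.

The point of this design is that S2 has only about $(M/\rho)^{m-2}$ balls to clear. Working in a thin layer removes one dimension, and the cones (8) remove another.

## III. Convergence and Lower Bounds

The first result bounds the number of steps with a large residual.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta\in(0,1/2)$. For every $T$, the sweeping algorithm satisfies
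$$r_t\le101e+\frac{200\sqrt m\,\sigma}\delta+40\sqrt{C_0Me}\,\Big(\frac{\Lambda\sigma}{\delta M}\Big)^{\frac1{2m-2}}\tag{9}$$
at all but at most $\delta(T+M/\sigma)+18m\Lambda$ of the steps $t\le T$.

*Proof.* See Appendix A.

Each of the three terms of (3) is unavoidable.

**Theorem 2.** Let $\mathcal D=B(0,M)$, $0<\sigma\le M$ and $0\le e\le M$. For every running algorithm and each statement below, there are maps satisfying Assumptions 1–3 for which that statement holds:

(i) $r_t\ge e$ on a set of steps of upper density at least $1/2$;

(ii) $r_t\ge\frac13\min\{\sqrt m\,\sigma,\sqrt{M\sigma}\}$ for all $t$, with $\hat{\mathsf T}_t=\mathsf T_t$;

(iii) $r_t\ge\frac12\sqrt{Me}\,(\sigma/M)^{1/(2m-2)}-e$ for all $t$.

*Proof.* See Appendix B.

Combining the two theorems with (2) gives the main result.

**Corollary 1.** There is an absolute constant $C$ such that, for all $m\ge2$, $0<\sigma\le M$, $0\le e\le M$ and $\delta\in(0,1/2)$,
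$$\frac R8\ \le\ r_\delta^\star\ \le\ \frac C\delta\,\Lambda^{\frac1{2m-2}}\,R.$$

*Proof.* See Appendix C.

The factor $\Lambda^{1/(2m-2)}$ is at most $2$ when $m\ge1+\log\Lambda$. By (9), it affects only the third term of $R$. For fixed $\delta$, three regimes stand out.

- *One source of error.* If $e=0$, the optimal level has order $\min\{\sqrt m\,\sigma,\sqrt{M\sigma}\}$. If $\sigma\to0$ with the other parameters fixed, it has order $e$.
- *Both sources, fixed dimension.* If $\sigma=e=\varepsilon M$ and $\varepsilon\to0$, the optimal level is $M\varepsilon^{m/(2m-2)}$, up to a constant and the logarithmic factor. The exponents for $m=2,3,4,5$ are $1,\frac34,\frac23,\frac58$, and they decrease to $\frac12$.
- *Large dimension.* If $m\ge\Lambda$, the third term has order $\sqrt{Me}$. If also $e\ge\sigma$, the running KM method is optimal up to a constant.

We next turn to the mean residual, and drop the requirement that $\sigma$ be known.

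**Theorem 3.** Let Assumptions 1–2 hold, and fix $x_0\in\mathcal D$. There is a running algorithm, depending only on $\mathcal D$, $x_0$, $M$ and $e$, such that for every $T$ and every sequence of fixed points,
$$\sum_{t=1}^Tr_t\le5T\sqrt{Me}+64\sqrt{2m\log(8m+8)}\,\Big(\|x_1^\star-x_0\|+\sum_{t=1}^{T-1}\|x_{t+1}^\star-x_t^\star\|\Big).$$

*Proof.* See Appendix D.

For exact maps, this bound does not depend on $M$. By Theorem 2, the resulting long-run mean residual on the ball is optimal up to $O(\sqrt{\log m})$ when $m\le M/\sigma$ and either $e=0$ or $m\ge\Lambda$. The optimal *mean* residual for $e>0$ and $m<\Lambda$ is not determined here.

**Remark 1.** On the ball, no residual below $M$ can be guaranteed at every step. The maps may equal the identity except once every $\lceil2M/\sigma\rceil$ steps, when the map is a constant at distance at least $M$ from $x_t$. This also forces a mean-square residual of at least $M\sigma/3$. The drift term of (2) is thus tight for every algorithm, although rare steps can account for all of it.

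**Remark 2.** The iteration (1) with $\alpha=1/2$ can have residual $2\sqrt{M\sigma}$ at every step, even for $m=2$ and $e=0$. Let $\sigma\le M/4$, and let $x_t$ advance along the circle of radius $M/2$ about the origin by chords of length $\sqrt{M\sigma}$. Set $y_t=2x_{t+1}-x_t$ and $x_t^\star=(x_{t+1}-x_t)/2$. The drift is $\sigma$, and $\|y_t-x_t^\star\|=\|x_t-x_t^\star\|$, so Lemma 3 supplies the maps. Theorem 1 achieves $O(\sigma/\delta)$ at all but a fraction $\delta$ of the steps in this setting.

## IV. Examples of Applications

### A. Running gradient methods with errors

Consider the problems $\min_{x\in\mathcal X_t}f_t(x)$. Here $f_t$ is convex with $K$-Lipschitz gradient, and $\mathcal X_t\subseteq\mathcal D=B(0,M)$ is nonempty, closed and convex. Some sequence of minimizers moves by at most $\sigma\in(0,M]$ per step. At time $t$, one measures $\nabla f_t(x_t)$ with error at most $e_y$. For $\nu\in(0,2/K]$, set
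$$\mathsf T_t(x)=\mathrm{proj}_{\mathcal X_t}(x-\nu\nabla f_t(x)),$$
so that $r_t/\nu$ is the norm of the gradient mapping.

**Proposition 1.** Suppose that $e:=\nu e_y\le M$.

(i) Theorems 1 and 3 apply to these maps.

(ii) For $\nu=2/K$ and $\mathcal X_t=\mathcal D$, the bounds of Theorem 2 hold with convex quadratic $f_t$, for every deterministic algorithm that observes only the gradient measurements.

*Proof.* See Appendix E.

### B. Forward-backward splitting

For $\min_{x\in\mathcal X_t}f_t(x)+g_t(x)$ with $g_t:\mathbb R^m\to\mathbb R$ convex, replace the projection with the proximal map of $\nu g_t$ over $\mathcal X_t$. That map is non-expansive, so Proposition 1(i) remains valid. Part (ii) is the special case $g_t=0$.

## Appendix

We use the standard volume bound: an $h$-separated subset of a ball of radius $a$ in $\mathbb R^n$ has at most $(1+2a/h)^n$ points. Also, every point of a set lies within $h$ of any maximal $h$-separated subset.

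### A. Proof of Theorem 1

The right-hand side of (9) is at least $\lambda+e$, so it suffices to count active steps.

**Lemma 1.** Let $a\le120\rho$. If $x_t^\star\in B(p,a)$ throughout a run of $\mathrm{Search}(p,a)$, the run does not stop. In all cases, at most $18m\Lambda+\delta k/2$ of its first $k$ steps are active.

*Proof.* Let $U(w)=\frac12\mathrm{dist}(w,\mathcal K)^2$. Its gradient $\nabla U(w)=w-\mathrm{proj}_{\mathcal K}(w)$ is 1-Lipschitz. Let $w$ have the log-concave density proportional to $\exp(-U/s^2)$. Integration by parts gives, for every unit vector $v$,
$$\mathbb E\nabla U=0,\qquad\mathbb E\langle v,\nabla U\rangle^2=s^2\,\mathbb E\,\partial_v\langle v,\nabla U\rangle\le s^2.\tag{10}$$
In particular, $q=c(\mathcal K)=\mathbb E\,\mathrm{proj}_{\mathcal K}(w)$ belongs to $\mathcal K\subseteq B(p,a)$.

If $x_t^\star\in B(p,a)$, then $\eta\|x_t^\star-q\|\le240\eta\rho\le3s$ by (6). By (7), the cut in step 2 keeps $x_t^\star$. Step 3 accounts for its movement. Hence $x_t^\star\in\mathcal K$ by induction, which proves the first claim.

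*Effect of a cut.* Suppose that an active step leaves a nonempty set $\mathcal K'$. A half-space containing the centroid of a log-concave density has mass at least $\exp(-1)$ [22, Lemma 5.12]. By (10) and Chebyshev's inequality, the event
$$\langle v_t,w-q\rangle\le0,\qquad|\langle v_t,\nabla U(w)\rangle|\le3s$$
has probability at least $\exp(-1)-1/9>1/4$. On this event, $\bar w=\mathrm{proj}_{\mathcal K}(w)$ satisfies $\langle v_t,\bar w-q\rangle\le3s$. Every $z\in\mathcal K'$ then satisfies
$$\|w-z\|^2\ge\|w-\bar w\|^2+\|\bar w-z\|^2\ge\mathrm{dist}(w,\mathcal K)^2+4s^2.$$
Therefore $V(\mathcal K')/V(\mathcal K)\le1-\frac14(1-\exp(-2))\le\frac45$.

*Effect of the drift.* Let $\mathcal K_\tau=\mathcal K+B(0,\tau)$, so that $\mathrm{dist}(w,\mathcal K_\tau)=(\mathrm{dist}(w,\mathcal K)-\tau)_+$. Apply (10) to $\mathcal K_\tau$ and sum over an orthonormal basis. This gives
$$\frac d{d\tau}\log V(\mathcal K_\tau)=\frac{\mathbb E\,\mathrm{dist}(w,\mathcal K_\tau)}{s^2}\le\frac{\sqrt m}s.\tag{11}$$
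So step 3 increases $\log V$ by at most $\sqrt m\,\sigma/s$.

*Range of $V$.* A nonempty set has $V\ge V(\{0\})$. By (11), $\log(V(B(0,s))/V(\{0\}))\le\sqrt m$. A change of variables gives $V(b\mathcal K)\le b^mV(\mathcal K)$ for $b\ge1$. Since $a\le120M$ and $s\ge10\sigma$,
$$\log\frac{V(B(p,a))}{V(\{0\})}\le m\Big(1+\log\frac{12M}\sigma\Big)\le3.5\,m\Lambda.$$

At most one active step empties $\mathcal K$, and $1/\log(5/4)<5$. The number of active steps is thus at most $1+17.5m\Lambda+5k\sqrt m\,\sigma/s$. The claim follows from (6). ∎

Now let $\rho<M$. We have $|\mathcal N|\le5^m$, and every unit vector has inner product at least $7/8$ with some element of $\mathcal N$. Hence
$$\mathrm{diam}\,Q\le8\ell/7,\qquad\ell\le2M.\tag{12}$$

**Lemma 2.** Suppose that level $h$ of S1 is completed without finishing the epoch. Then every $(h/2)$-separated subset of the remaining $W$ has at most $(21\cdot161)^m(5\ell/h)^{m-2}$ points.

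*Proof.* Recall that $\rho\le h\le\ell/100$. For each remaining $z\in W$, choose $p\in P_h$ with $\|z-p\|\le h$. Let $q=p+8hu$, and let $v=v(z)$ and $E$ be the direction and the set (8) obtained at $q$. Then $\|z-q\|\le9h$ and $W\subseteq E$.

*The direction $v$ is transversal to $u$.* Put $\gamma=\langle v,u\rangle$. Since $z\in E$,
$$8h\gamma=\langle v,z-p\rangle-\langle v,z-q\rangle\le h+9\eta h+2\rho\le4h,$$
so $\gamma\le1/2$. The epoch has not finished, so there is $z'\in W'\cap E$. It satisfies
$$\langle u,z'-q\rangle\ge\ell-2\rho-8h\ge0.9\ell,\qquad\|z'-q\|\le8\ell/7+8h\le1.25\ell.$$
Membership in $E$ gives $\langle v,z'-q\rangle\ge-0.04\ell$. If $\|v-\gamma u\|<1/2$, then $\gamma<-0.86$, and so $\langle v,z'-q\rangle\le-0.774\ell+0.625\ell$. This is a contradiction. Thus
$$\|v-\langle v,u\rangle u\|\ge1/2.\tag{13}$$

*Points with similar directions.* For $z,\tilde z\in W$ and $\Delta=\tilde z-z$, the inclusion $\tilde z\in E$ gives
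$$\langle v(z),\Delta\rangle\ge-\eta(\|\Delta\|+9h)-2\rho-9h\ge-0.01\|\Delta\|-12h.\tag{14}$$
Choose a maximal $\frac1{10}$-separated subset of $\{v(z):z\in W\}$. It has at most $21^m$ elements. Divide $W$ into classes by assigning to each $z$ an element $\bar v$ of this subset with $\|v(z)-\bar v\|\le\frac1{10}$.

If $z$ and $\tilde z$ lie in the class of $\bar v$, then (14), applied in both orders, gives
$$|\langle\bar v,\Delta\rangle|\le0.11\|\Delta\|+12h.$$
Also, $|\langle u,\Delta\rangle|\le\rho\le h$. Let $\omega$ be the unit vector along $\bar v-\langle\bar v,u\rangle u$. By (13), $|\langle\omega,\Delta\rangle|\le0.22\|\Delta\|+26h$. With $\Pi$ the orthogonal projection onto $\{u,\omega\}^\perp$, it follows that
$$0.78\|\Delta\|\le\|\Pi\Delta\|+27h.\tag{15}$$

*Counting.* The set $\Pi Q$ lies in a ball of radius $2\ell$ in dimension $m-2$. It is therefore covered by at most $(5\ell/h)^{m-2}$ balls of radius $h$. By (15), the points of one class that project into one ball form a set of diameter at most $40h$. An $(h/2)$-separated subset of such a set has at most $161^m$ points. Multiplying the three counts proves the lemma. ∎

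*Validity of the intervals.* Let $z^\circ$ be the value of $x_t^\star$ at the start of an epoch. We show by induction that $z^\circ\in Q$, which holds for the first epoch.

During an epoch, $\|x_t^\star-z^\circ\|\le\rho$. If $\ell<100\rho$, then (12) keeps $x_t^\star$ in $B(p,120\rho)$. By Lemma 1, the search continues until the epoch is abandoned.

If $\ell\ge100\rho$, then (7) shows that $z^\circ$ belongs to every set (8). So $W'\cap E=\emptyset$ implies $z^\circ\notin W'$. If $z^\circ$ belongs to the initial $W$, it survives S1 and lies within $\rho$ of some $p\in P$. Then $x_t^\star$ stays in $B(p,2\rho)$, and that search cannot stop. Both ways of shortening $I_u$ are therefore valid. The extension by $k\sigma$ completes the induction.

*Active steps in one epoch.* Set $n_0=(4\cdot10^4)^m(M/\rho)^{m-2}$. The first level of S1 has $h>\ell/200$, so it has at most $801^m\le n_0$ points. By Lemma 2 and (12), every later set $P_h$, and the set $P$, also has at most $n_0$ points.

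There are at most $1+\log_2(M/\sigma)\le2\Lambda$ levels, and each probe uses one active step. With Lemma 1, the first $k$ steps of any epoch contain at most $20m\Lambda n_0+\delta k/2$ active steps.

*Number of epochs.* The total length of the intervals starts at $2M|\mathcal N|$. It grows by at most $2\sigma|\mathcal N|$ per step, and drops by $\rho$ in each finished epoch. Each abandoned epoch lasts at least $\rho/\sigma$ steps. Including the epoch in progress, the number of epochs up to step $T$ is at most
$$\frac{2|\mathcal N|(M+\sigma T)}\rho+\frac{\sigma T}\rho+1\le\frac{3\cdot5^m(M+\sigma T)}\rho.$$

Since $60m\le11^m$, the number of active steps up to $T$ is at most
$$\frac{\delta T}2+(2.2\cdot10^6)^m\,\frac{\Lambda\sigma}M\Big(\frac M\rho\Big)^{m-1}\Big(T+\frac M\sigma\Big).$$
By (5), and since $C_0^{m-1}\ge2(2.2\cdot10^6)^m$, this is at most $\delta(T+M/\sigma)$.

Finally, if $\rho=M$, Lemma 1 directly bounds the number of active steps by $18m\Lambda+\delta T/2$. ∎

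### B. Proof of Theorem 2

The algorithm is deterministic. We may therefore choose the observations $y_t$ in response to the points $x_t$, and construct maps that reproduce them afterwards.

**Lemma 3.** Let $x,y,z\in\mathcal D$ and $e'\ge0$ satisfy $\|y-z\|\le\|x-z\|+e'$. There are a symmetric matrix $A$ with $\|A\|\le1$ and a vector $\xi$ with $\|\xi\|\le e'$ such that $z+A(x-z)+\xi=y$. The non-expansive maps
$$\mathsf T(w)=\mathrm{proj}_{\mathcal D}(z+A(w-z)),\qquad\hat{\mathsf T}(w)=\mathrm{proj}_{\mathcal D}(z+A(w-z)+\xi)\tag{16}$$
differ by at most $e'$. They satisfy $\mathsf T(z)=z$, $\hat{\mathsf T}(x)=y$, and $\|x-\mathsf T(x)\|\ge\|x-y\|-e'$.

*Proof.* Let $y'$ be the projection of $y$ onto $B(z,\|x-z\|)$, and set $\xi=y-y'$. If $y'=z$, take $A=0$. Otherwise, take $\|y'-z\|/\|x-z\|$ times a reflection that sends the direction of $x-z$ to that of $y'-z$. The remaining claims follow because projections are non-expansive. ∎

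**Lemma 4.** Let $D=B(0,M)\subset\mathbb R^n$, $n\ge1$, and set $\rho_0=\frac M2\big(\frac\sigma{2M}\big)^{1/n}$. For every sequence $p_t\in\mathbb R^n$, there are $z_t\in D$ with $\|z_{t+1}-z_t\|\le\sigma$ and $\|z_t-p_t\|\ge\rho_0$ for all $t$.

*Proof.* Let $S_t$ be the compact set of endpoints of paths $z_1,\dots,z_t$ with these properties. Normalize volume so that $D$ has volume one, and put $\mu=\sigma/(2M)$. A ball of radius $\rho_0$ has volume $2^{-n}\mu$. We claim that $\mathrm{vol}(S_t)\ge2^{-n}$, which is clear for $t=1$.

Every point of $(1-\mu)S_t+\mu D$ lies in $D$ and within $\sigma$ of $S_t$. By the Brunn-Minkowski inequality, this set has volume at least
$$\Big(\frac{1-\mu}2+\mu\Big)^n\ge2^{-n}(1+\mu).$$
Removing the open ball of radius $\rho_0$ about $p_{t+1}$ leaves a subset of $S_{t+1}$ of volume at least $2^{-n}$. This proves the claim. Paths of every finite length exist, and a diagonal subsequence gives an infinite one. ∎

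*Part (i).* Fix $z$ with $\|z\|=e$. Let $\hat{\mathsf T}_t\equiv0$, and let either $\mathsf T_t\equiv z$ for all $t$, or $\mathsf T_t\equiv-z$ for all $t$. The iterates are the same in both cases. At every step, one of $\|x_t\pm z\|$ is at least $e$. So one of the two signs has the stated property.

*Part (ii).* Let $k=\min\{m,\lfloor M/\sigma\rfloor\}$ and $a=\sigma\sqrt k/2$. At step $t$, take $i\in\{1,\dots,k\}$ with $i\equiv t\pmod k$. Choose $\zeta_t\in\{\pm1\}$ with $\zeta_t(x_t)_i\le0$. Let $y_t$ be the projection of $x_t$ onto $H_t=\{w\in\mathcal D:w_i=\zeta_ta\}$. Then $\|y_t-x_t\|\ge a$.

Define $x_t^\star$ coordinatewise. For $i\le k$, coordinate $i$ equals $\zeta_ta$ at the times $t\equiv i\pmod k$. It is linear between those times and constant before the first one. The other coordinates are zero. Then
$$\|x_t^\star\|\le a\sqrt k\le M,\qquad\|x_{t+1}^\star-x_t^\star\|\le\sqrt k\cdot2a/k=\sigma.$$
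Since $x_t^\star\in H_t$, we have $\|y_t-x_t^\star\|\le\|x_t-x_t^\star\|$. Lemma 3 with $e'=0$ gives $r_t\ge a$. The bound follows from $k\ge\frac12\min\{m,M/\sigma\}$.

*Part (iii).* Take $n=m-1$ and $a=\sqrt{e\rho_0}$, and let $u$ be the last coordinate vector. At step $t$, choose $\zeta_t\in\{\pm1\}$ with $\zeta_t\langle u,x_t\rangle\le0$, and answer
$$y_t=\mathrm{proj}_{\mathcal D}(\tilde y_t),\qquad\tilde y_t=x_t+\zeta_tau.$$
These answers determine all the iterates. Apply Lemma 4 to their projections onto $u^\perp$. This gives a path $x_t^\star\in\mathcal D\cap u^\perp$ with drift at most $\sigma$ and $\|x_t-x_t^\star\|\ge\rho_0$.

Every $z\in u^\perp$ satisfies $\|\tilde y_t-z\|^2\le\|x_t-z\|^2+a^2$. Taking $z=x_t^\star$ gives
$$\|y_t-x_t^\star\|\le\|x_t-x_t^\star\|+\frac{a^2}{2\rho_0}=\|x_t-x_t^\star\|+\frac e2.$$
Taking $z=0$ gives $\|y_t-\tilde y_t\|\le a^2/(2M)\le e/4$. Lemma 3 with $e'=e/2$ now yields $r_t\ge a-e$. The bound follows from $\rho_0\ge\frac M4(\sigma/M)^{1/(m-1)}$. ∎

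### C. Proof of Corollary 1

Since $\delta<1/2$, Theorem 2 bounds the three terms of $R$ by $r_\delta^\star$, $3r_\delta^\star$ and $2(r_\delta^\star+e)\le4r_\delta^\star$, respectively. Hence $R\le8r_\delta^\star$.

If $m\le M/\sigma$, the upper bound follows from Theorem 1. If $m>M/\sigma$, the minimum in (3) is $\sqrt{M\sigma}$, and
$$(\sigma/M)^{1/(2m-2)}\ge m^{-1/(2m-2)}\ge1/\sqrt2.$$
In this case (2) and Markov's inequality give $r_\delta^\star\le\sqrt{20M(\sigma+e)/\delta}\le\sqrt{40/\delta}\,R$. ∎

### D. Proof of Theorem 3

Let $\theta$ be uniform on $B(0,1)$. For a continuous function $F$ on $\mathcal D$, define
$$\varphi_F(\theta)=\min_{z\in\mathcal D}\{F(z)+\langle\theta,z\rangle\},\qquad\Phi(F)=\mathbb E\,\varphi_F(\theta).$$
Since $\mathbb E\theta=0$, we have $\Phi(F)\le\min F$.

A *cut* is a nonempty set $H=\{z\in\mathcal D:\langle v,z\rangle\ge b\}$, given together with the unit vector $v$ and the scalar $b$. Set $F^H(z)=\min_{w\in H}\{F(w)+\|z-w\|\}$. For $\|\theta\|\le1$,
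$$\varphi_{F^H}(\theta)=\min_{w\in H}\{F(w)+\langle\theta,w\rangle\}\ge\varphi_F(\theta).$$
Both functions are Lipschitz. Wherever they are differentiable, their gradients are the respective minimizers. Thus $\nabla\varphi_F\in\mathcal D$ and $\nabla\varphi_{F^H}\in H$ almost everywhere.

**Lemma 5.** Let $\kappa=16\sqrt{2m\log(8m+8)}$. There is $x\in\mathcal D$ such that every cut satisfies
$$b-\langle v,x\rangle\le\kappa\,(\Phi(F^H)-\Phi(F)).\tag{17}$$

*Proof.* Each inequality (17) defines a compact convex subset of $\mathcal D$. By Helly's theorem, it suffices to treat $m+1$ cuts $H_i$, with data $(v_i,b_i)$. Put $a=\sqrt{2\log(8m+8)/m}$ and
$$\psi(\theta)=\Big[\min\Big\{1,\ m(1-\|\theta\|^2),\ 2-\max_i\frac{|\langle v_i,\theta\rangle|}a\Big\}\Big]_+.$$
This function is Lipschitz and vanishes on the unit sphere. On its support, $|\langle v_i,\theta\rangle|\le2a$. Hence $|\partial_{v_i}\psi|\le\max\{4ma,1/a\}=4ma$ almost everywhere.

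The spherical cap bound [23, Lemma 2.2] gives $\mathbb P(|\langle v_i,\theta\rangle|>a)\le2\exp(-ma^2/2)$. Therefore
$$\mathbb E\psi\ge(1-1/m)^{m/2}-2(m+1)\exp(-ma^2/2)\ge\tfrac14.$$

Take $x=\mathbb E[\psi\nabla\varphi_F]/\mathbb E\psi\in\mathcal D$, and let $G_i=\varphi_{F^{H_i}}-\varphi_F\ge0$. Since $\nabla\varphi_{F^{H_i}}\in H_i$, integration by parts gives
$$(b_i-\langle v_i,x\rangle)\,\mathbb E\psi\le\mathbb E[\psi\,\partial_{v_i}G_i]=-\mathbb E[G_i\,\partial_{v_i}\psi]\le4ma\,\mathbb EG_i.$$
This proves (17), because $\kappa=16ma$. ∎

The algorithm starts from $F(z)=\|z-x_0\|$, for which $\Phi(F)=0$. At step $t$, it plays a point $x_t$ given by Lemma 5 and computes $d_t=\|y_t-x_t\|$.

If $d_t\le\sqrt{10Me}$, it leaves $F$ unchanged. Otherwise, it takes the cut with $v=(y_t-x_t)/d_t$ and $b=\langle v,x_t\rangle+d_t/4$, and replaces $F$ with $F^H$. This cut contains every fixed point $z$ of $\mathsf T_t$, because (4) gives
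$$\langle v,z-x_t\rangle\ge\frac{d_t^2-5Me}{2d_t}\ge\frac{d_t}4.$$
By (17), the update increases $\Phi$ by at least $d_t/(4\kappa)$.

Let $L_t$ be the length of the path $x_0,x_1^\star,\dots,x_t^\star$. By induction, $F(z)\le L_t+\|z-x_t^\star\|$ after step $t$. Hence $\Phi(F)\le L_T$ after step $T$, and
$$\sum_{t=1}^Td_t\le T\sqrt{10Me}+4\kappa L_T.$$
The theorem follows from $r_t\le d_t+e\le d_t+\sqrt{Me}$. ∎

### E. Proof of Proposition 1

For $\nu\le2/K$, the map $x\mapsto x-\nu\nabla f_t(x)$ is non-expansive, and the fixed points of $\mathsf T_t$ are the minimizers [2]. Using the measured gradient changes $\mathsf T_t(x)$ by at most $\nu e_y$. This proves (i).

All maps in Appendix B have the form (16); in part (i) there, $A=0$. Take
$$f(w)=\frac1{2\nu}\langle w-z,(I-A)(w-z)\rangle,$$
and let the measured gradient be $\nabla f-\xi/\nu$. The Hessian of $f$ has eigenvalues in $[0,K]$, the point $z$ is a minimizer, and the measurement error is at most $e_y$. The exact and measured projected-gradient maps are those of (16). The measurement at $x_t$ equals $(x_t-y_t)/\nu$, so it reveals nothing beyond $y_t$. This proves (ii). ∎
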